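\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\U}{\bm{U}}
\newcommand{\cS}{\mathcal{S}}

\title{\Large\textbf{A Reflection Proof and a Correction of the Main Theorem
of Principal Square Response Forward Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal square response forward regression (PSRFR) estimates a dimension
reduction subspace by the leading eigenvectors of a moment matrix weighted by
the squared response. Its main theorem, stated by Li, Wang, Gao and Ng, asserts
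that these eigenvectors span the subspace when the predictors are elliptical
and a separation condition holds. We show that this is false for a general
covariance matrix, and we give a short proof in every case where it is true.
The proof uses one reflection of the predictor. It needs no conditional moment
formulas, no block matrices and no separate treatment of the identity
covariance. It shows that the leading eigenvectors span the subspace exactly
when the subspace is invariant under the covariance matrix, and that the
accompanying matrix decomposition holds for every covariance matrix once its
constant is normalized. Corrected asymptotic properties follow.

\medskip\noindent
\textbf{Keywords:} elliptical distribution; invariant subspace; reflection;
sufficient dimension reduction.
\end{abstract}

\section{Introduction}

Regressions with many predictors are often governed by a few linear
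combinations of them. Sufficient dimension reduction looks for these
combinations without specifying a link function \citep{Li1991}. For a scalar
response $Y$ and a predictor $\X\in\mathbb{R}^p$, we work with the second
moment model
\begin{equation}\label{model}
\E(Y^2\mid\X)=H(\B^\top\X),
\end{equation}
where $H$ is unknown and $\B$ is a $p\times k$ matrix with orthonormal columns,
$1\le k<p$. The target is the subspace $\cS=\Span(\B)$.

Among inverse regression methods, sliced inverse regression \citep{Li1991}
uses the mean of $\X$ given $Y$, and the sliced average variance estimate
\citep{CW1991} uses its variance. Among forward regression methods, principal
Hessian directions (PHD) \citep{Li1992} use a covariance matrix of $\X$
weighted by the response. \citet{YC2002,YC2006} took powers of the response as
weights, and \citet{Chen2018} and \citet{Luo2018} adapted PHD to classes of
non-Gaussian predictors.

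The PSRFR method of \citet{LWGN} belongs to the second group. For centered $\X$
with covariance matrix $\Sigma$, it is based on
\[
M=\E(\Z\Z^\top),\qquad \Z=Y\Omega\X,\qquad \Omega=\Sigma^{-1}.
\]
Under Assumptions \ref{A1} and \ref{A2} below, their Theorem 1 makes two
assertions. (We refer throughout to the arXiv version.)
\begin{itemize}
\item[(A)] The first $k$ eigenvectors of $M$ span $\cS$.
\item[(B)] The columns of $M-\E(\G)\Omega$ lie in $\cS$. Here
$\E(\G)=\E(Y^2w_{k+1}^2)$, and $w_{k+1}=\alpha_{k+1}^\top\X$ for a unit vector
$\alpha_{k+1}\in\cS^\perp$.
\end{itemize}
Their proof starts with $\Sigma=I_p$. It completes $\B$ to an orthogonal
matrix, quotes the conditional moments of elliptical distributions from
\citet{Frahm2004}, and computes $M$ block by block. A second step passes to
general $\Sigma$.

That second step is incorrect, and both assertions can fail as printed. So the
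literal statement cannot be proved. We prove instead that (A) holds if and only
if $\Sigma\cS=\cS$, and we find, for every $\Sigma$, the only constant with
which (B) holds. For $\Sigma=I_p$ this is the original theorem unchanged. Both
parts come from a single identity, which holds because a certain integrand
changes sign under a reflection.

The ingredients have a history. That a response-weighted covariance matrix of
standardized elliptical predictors has an eigenvalue of multiplicity at least
$p-k$ goes back to \citet{Li1992}; see \citet{CW1991} for the conditional
covariance matrix. Our Lemma \ref{L1} is a form of this fact. Sign changes are
a standard tool for scatter matrices \citep{Marden1999,Tyler2009}, and
\citet{Kurnaz2026} uses the symmetry of the component orthogonal to the index
to study weighted least squares directions. Our contribution is to apply this
device directly on the original scale of $\X$, which shortens the proof and
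gives the exact range of validity of the theorem.

Section \ref{sec:method} states the results, Section \ref{sec:ex} gives the
counterexamples, and Section \ref{sec:end} concludes. The Appendix contains the
proofs.

\section{Proposed Approach}\label{sec:method}

\subsection{PSRFR Matrix}

We assume throughout that $\Sigma$ is nonsingular and that
$\E(Y^2\|\X\|^2)<\infty$, as the definition of $M$ requires. The eigenvalues of
$M$ are $\lambda_1\ge\dots\ge\lambda_p$.

\begin{assumption}\label{A1}
$\X$ is elliptical with mean $0$ and covariance matrix $\Sigma$. That is,
$\U=\Sigma^{-1/2}\X$ has the same distribution as $Q\U$ for every orthogonal
matrix $Q$.
\end{assumption}

\begin{lemma}\label{L1}
Under Eq.~\eqref{model} and Assumption \ref{A1}, there is a constant $c$ such
that
\begin{equation}\label{key}
M\alpha=c\,\Omega\alpha\qquad\text{for all }\alpha\in\cS^\perp .
\end{equation}
\end{lemma}

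Appendix \ref{app:L1} proves the lemma. Multiplying Eq.~\eqref{key} by
$\alpha^\top$ identifies the constant:
\begin{equation}\label{c}
c=\frac{\E\{Y^2(\alpha^\top\Omega\X)^2\}}{\alpha^\top\Omega\alpha}
\qquad\text{for every nonzero }\alpha\in\cS^\perp .
\end{equation}
Since $v^\top Mv=\E\{Y^2(v^\top\Omega\X)^2\}$, the separation condition of
\citet{LWGN} reads as follows.

\begin{assumption}\label{A2}
$\beta^\top M\beta>\alpha^\top M\alpha$ for all unit vectors $\beta\in\cS$ and
$\alpha\in\cS^\perp$.
\end{assumption}

\begin{theorem}\label{T1}
Suppose that Eq.~\eqref{model} and Assumption \ref{A1} hold.
\begin{itemize}
\item[\textup{(i)}] The columns of $M-t\Omega$ lie in $\cS$ if and only if
$t=c$. When $\Sigma\cS=\cS$, we have $c=\E(\G)/\Var(w_{k+1})$.
\item[\textup{(ii)}] Under Assumption \ref{A2}, the first $k$ eigenvectors of
$M$ span $\cS$ if and only if $\Sigma\cS=\cS$. In that case
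$\lambda_k>\lambda_{k+1}$.
\end{itemize}
\end{theorem}

See Appendix \ref{app:T1} for the proof. The condition $\Sigma\cS=\cS$ says
that $\cS$ is a reducing subspace of $\Sigma$, a notion familiar from envelope
models \citep{CLC2010}.

\begin{remark}\label{R1}
Standardizing $\X$ turns $\cS$ into $\Sigma^{1/2}\cS$, whose orthogonal
complement is $\Sigma^{-1/2}\cS^\perp$. Case 2 in Appendix A.2 of \citet{LWGN}
uses $\Sigma^{1/2}\cS^\perp$ in that role, and this is where their argument
breaks. By Eq.~\eqref{c}, $c=\E\{Y^2(u^\top\U)^2\}$ for every unit vector
$u\in\Sigma^{-1/2}\cS^\perp$. Thus, if $w_{k+1}$ is read as the standardized
coordinate $u^\top\U$, part \textup{(i)} proves \textup{(B)} for every
$\Sigma$. Assertion \textup{(A)} is not affected by this reading.
\end{remark}

\begin{remark}\label{R2}
Without invariance, one can apply Theorem \ref{T1} to $(Y,\U)$, because $\U$
has covariance matrix $I_p$. By Remark \ref{R1}, Assumption \ref{A2} for this
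pair is the condition
\[
\E\{Y^2(\beta^\top\X)^2\}>c\,\beta^\top\Sigma\beta
\qquad\text{for every nonzero }\beta\in\cS .
\]
When it holds, the first $k$ eigenvectors of $\E(Y^2\U\U^\top)$, multiplied by
$\Sigma^{-1/2}$, form a basis of $\cS$.
\end{remark}

\subsection{Asymptotic Properties}

Let $(Y_j,\X_j)$, $j=1,\dots,n$, be independent copies of $(Y,\X)$, and let
$\bar{\X}$ and $S_n$ be the sample mean and covariance matrix of the
predictors. Put
\[
\hat N=\frac1n\sum_{j=1}^nY_j^2(\X_j-\bar{\X})(\X_j-\bar{\X})^\top,
\qquad \hat M=S_n^{-1}\hat NS_n^{-1}.
\]
The PSRFR estimator is the span of the first $k$ eigenvectors of $\hat M$.
Write $\hat P$ and $P$ for the orthogonal projections onto this span and onto
$\cS$.

\begin{theorem}\label{T2}
Suppose that Eq.~\eqref{model} and Assumptions \ref{A1} and \ref{A2} hold, and
that $\E|Y|<\infty$.
\begin{itemize}
\item[\textup{(i)}] $\hat P\to P$ in probability if and only if
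$\Sigma\cS=\cS$.
\item[\textup{(ii)}] If $\E(Y^2)$, $\E\|\X\|^4$ and $\E\|\Z\|^4$ are finite,
then $\sqrt n(\hat M-M)$ converges in distribution to a centered Gaussian
matrix whose entries have the same covariances as those of
\begin{align*}
\Psi={}&\Z\Z^\top-M-\Omega(m\X^\top+\X m^\top)\Omega\\
&-\Omega(\X\X^\top-\Sigma)M-M(\X\X^\top-\Sigma)\Omega,
\end{align*}
where $m=\E(Y^2\X)$. If also $\Sigma\cS=\cS$, then $\hat P-P=O_p(n^{-1/2})$.
\end{itemize}
\end{theorem}

This result, proved in Appendix \ref{app:T2}, replaces Theorem 2 of
\citet{LWGN}. That theorem claims the rate $n^{-1/2}$ without invariance or
fourth moments, and its limiting covariance is that of $\Z\Z^\top$ alone.

\section{Counterexamples}\label{sec:ex}

Each model below has $p=2$, $k=1$ and a normal predictor. In each,
$\E(Y^2)<\infty$, and $\cS$ is the smallest subspace for which
Eq.~\eqref{model} holds. Write $e_1=(1,0)^\top$.

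\subsection{Population statements}

\noindent\textbf{Model [C1].} Let $\Sigma=\mathrm{diag}(1,2)$ and
\[
Y=\mathbf{1}\{\beta^\top\X>0\},\qquad \beta=(\cos\theta,\sin\theta)^\top,
\qquad 0\le\theta<\pi/4 .
\]
The symmetry $\X\mapsto-\X$ gives $\E(Y^2\X\X^\top)=\Sigma/2$, so
$M=\Omega/2=\mathrm{diag}(1/2,1/4)$. With
$\alpha=(-\sin\theta,\cos\theta)^\top$ we have
$\beta^\top M\beta-\alpha^\top M\alpha=\cos(2\theta)/4>0$, which is
Assumption \ref{A2}. The first eigenvector of $M$ is $e_1$, so (A) fails
whenever $\theta>0$. Moreover, $\E(\G)=(1+\cos^2\theta)/2$. Hence
$M-\E(\G)\Omega=-(\cos^2\theta)\,\Omega/2$ has rank two, and (B) fails.

Here $M$ and $\Sigma$ do not depend on $\theta$. Therefore no function of these
two matrices can recover $\cS$ under Assumptions \ref{A1} and \ref{A2} alone.

\medskip
\noindent\textbf{Model [C2].} Assertion (A) also fails in a linear model. Let
$\xi_1,\xi_2$ be independent standard normal variables,
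$\X=(\xi_1,\xi_1+\xi_2)^\top$ and $Y=X_1$. Then
$\Omega\X=(\xi_1-\xi_2,\xi_2)^\top$ and
\[
M=\begin{pmatrix}4&-1\\-1&1\end{pmatrix}.
\]
Assumption \ref{A2} reads $4>1$, but $\cS=\Span(e_1)$ contains no eigenvector
of $M$.

\subsection{Asymptotic statements}

Take $\theta=0$ in Model [C1], so that $\Sigma\cS=\cS$. Then
$m_1=(2\pi)^{-1/2}$ and
\[
\Psi_{11}=\tfrac12-(1-Y)X_1^2-2m_1X_1 .
\]
Since $\Var\{(1-Y)X_1^2\}=5/4$ and $\E\{(1-Y)X_1^3\}=-2m_1$, we get
$\Var(\Psi_{11})=5/4-2/\pi$. This differs from $\Var(Z_1^2)=5/4$, so the
additional terms of $\Psi$ matter.

\medskip
\noindent\textbf{Model [C3].} The rate can fail without fourth moments, even
when $\Sigma=I_2$. Let $Y=X_1\varepsilon$, with $\varepsilon$ independent of
$\X$, $\E(\varepsilon^2)=1$ and $\E(\varepsilon^4)=\infty$. Then
$M=\mathrm{diag}(3,1)$ and Assumption \ref{A2} holds. Both $\bar{\X}$ and
$S_n-I_2$ are $O_p(n^{-1/2})$, so $\hat M_{12}=\bar V+O_p(n^{-1/2})$, where
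$\bar V$ is the sample mean of $V=Y^2X_1X_2$.

Suppose that $\hat P-P=O_p(n^{-1/2})$. As $\hat P$ commutes with $\hat M$, we
get $P\hat M-\hat MP=O_p(n^{-1/2})$. The $(1,2)$ entry of this matrix is
$\hat M_{12}$, so $\sqrt n\,\bar V$ is tight. But $V$ is symmetric with
infinite variance, and Fatou's lemma gives
$n\,\E\{1-\cos(tV/\sqrt n)\}\to\infty$ for $t\ne0$. The characteristic function
of $\sqrt n\,\bar V$ thus tends to $0$ at every $t\neq0$, which contradicts
tightness.

\section{Concluding Remarks}\label{sec:end}

The population theory of PSRFR reduces to Eq.~\eqref{key}: the matrix $M$
equals $c\Sigma^{-1}$ plus a symmetric matrix with columns in $\cS$. The term
$c\Sigma^{-1}$ moves the eigenvectors away from $\cS$ unless $\cS$ is invariant
under $\Sigma$. Every simulation design in \citet{LWGN} has a diagonal scatter
matrix and a subspace spanned by coordinate vectors, so those experiments could
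not reveal the difficulty. When invariance is in doubt, Remark \ref{R2} gives a
version of the method that does not need it.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}\label{app:L1}

Take $\alpha\in\cS^\perp$, scaled so that $\alpha^\top\Omega\alpha=1$, and
reflect the predictor:
\[
\X'=\X-2\alpha\,(\alpha^\top\Omega\X).
\]
Then $\Sigma^{-1/2}\X'=(I_p-2uu^\top)\U$ for the unit vector
$u=\Sigma^{-1/2}\alpha$, so $\X'$ has the same distribution as $\X$.

Let $v$ be orthogonal to $\Omega\alpha$. Replacing $\X$ by $\X'$ leaves
$\B^\top\X$ and $v^\top\Omega\X$ unchanged and reverses the sign of
$\alpha^\top\Omega\X$. Therefore
\[
v^\top M\alpha
=\E\bigl\{H(\B^\top\X)\,(v^\top\Omega\X)\,(\alpha^\top\Omega\X)\bigr\}
=-v^\top M\alpha=0 .
\]
As this holds for every such $v$, the vector $M\alpha$ is a multiple of
$\Omega\alpha$. Thus every nonzero vector in $\cS^\perp$ is an eigenvector of
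$\Sigma M$. They all have the same eigenvalue $c$, because a sum of two
eigenvectors with different eigenvalues is not an eigenvector. \qed

\subsection{Proof of Theorem \ref{T1}}\label{app:T1}

(i) A symmetric matrix has its columns in $\cS$ exactly when it vanishes on
$\cS^\perp$. By Eq.~\eqref{key}, $(M-t\Omega)\alpha=(c-t)\Omega\alpha$ for
$\alpha\in\cS^\perp$, which proves the first claim. If $\Sigma\cS=\cS$, then
$\Sigma\alpha_{k+1}\in\cS^\perp$, and the second claim is Eq.~\eqref{c} with
$\alpha=\Sigma\alpha_{k+1}$.

\medskip\noindent
(ii) \emph{Sufficiency.} If $\Sigma\cS=\cS$, then both terms of
$M=c\Omega+(M-c\Omega)$ map $\cS$ into itself. Being symmetric, $M$ then has an
orthonormal eigenbasis with $k$ vectors in $\cS$ and $p-k$ in $\cS^\perp$. By
Assumption \ref{A2}, each eigenvalue in the first group exceeds each eigenvalue
in the second.

\medskip\noindent
\emph{Necessity.} If eigenvectors of $M$ span $\cS$, then
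$c\Omega=M-(M-c\Omega)$ maps $\cS$ into itself. This gives $\Sigma\cS=\cS$ once
we know that $c\ne0$. By Assumption \ref{A1}, the probability
$\Pr(u^\top\U=0,\ \U\ne0)$ is the same for all $u\ne0$. Averaging over an
independent standard normal $u$ shows that it is zero. If $c=0$, then
Eq.~\eqref{c} gives $Y\,u^\top\U=0$ almost surely for $u=\Sigma^{-1/2}\alpha$.
Hence $Y\U=0$ almost surely and $M=0$, contrary to Assumption \ref{A2}. \qed

\subsection{Proof of Theorem \ref{T2}}\label{app:T2}

We use the Davis--Kahan inequality in the form of \citet[Theorem 2]{YWS2015}.
If $M$ and $\hat M$ are symmetric, the eigenvalues of $M$ satisfy
$\lambda_k>\lambda_{k+1}$, and $P_M$ and $\hat P$ project onto the spans of
their first $k$ eigenvectors, then
\begin{equation}\label{DK}
\|\hat P-P_M\|_F\le\frac{2^{3/2}\,\|\hat M-M\|_F}{\lambda_k-\lambda_{k+1}} .
\end{equation}
When $\Sigma\cS=\cS$, Theorem \ref{T1} shows that this applies with $P_M=P$.
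With $\hat m=n^{-1}\sum_jY_j^2\X_j$, we also have
\begin{equation}\label{expand}
\hat N=\frac1n\sum_jY_j^2\X_j\X_j^\top-\hat m\bar{\X}^\top-\bar{\X}\hat m^\top
+\Bigl(\frac1n\sum_jY_j^2\Bigr)\bar{\X}\bar{\X}^\top .
\end{equation}

\noindent
(i) Since $\E|Y|<\infty$, we have $\max_j|Y_j|=o_p(n)$. The norm $r_n$ of the
last term of Eq.~\eqref{expand} therefore satisfies
\[
r_n\le\frac{\max_j|Y_j|}{n}\cdot\frac1n\sum_j|Y_j|\cdot n\|\bar{\X}\|^2=o_p(1).
\]
By the Cauchy--Schwarz inequality, each of the two middle terms has squared
norm at most $r_n\,n^{-1}\sum_jY_j^2\|\X_j\|^2=o_p(1)$. The law of large
numbers now gives $\hat M\to M$ in probability.

If $\Sigma\cS=\cS$, Eq.~\eqref{DK} yields $\hat P\to P$. Conversely, if
$\hat P\to P$, then $\hat M\hat P=\hat P\hat M$ gives $MP=PM$ in the limit. So
eigenvectors of $M$ span $\cS$, and the necessity argument of Appendix
\ref{app:T1} gives $\Sigma\cS=\cS$.

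\medskip\noindent
(ii) Under the stated moment conditions, $\hat m\to m$ in probability, the last
term of Eq.~\eqref{expand} is $O_p(n^{-1})$, and
\[
S_n^{-1}=\Omega-\frac1n\sum_j\Omega(\X_j\X_j^\top-\Sigma)\Omega+o_p(n^{-1/2}).
\]
Substituting into $\hat M=S_n^{-1}\hat NS_n^{-1}$ gives
$\hat M-M=n^{-1}\sum_j\Psi_j+o_p(n^{-1/2})$, where $\Psi_j$ is $\Psi$ evaluated
at $(Y_j,\X_j)$. The matrix $\Psi$ is centered and square integrable, so the
central limit theorem applies. The rate for $\hat P$ follows from
Eq.~\eqref{DK}. \qed

\end{document}
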